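\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}

\title{Submultiplicative Glivenko-Cantelli\\ by Comparing Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the Submultiplicative Glivenko-Cantelli Theorem of Alon, Babaioff, Gonczarowski, Mansour, Moran and Yehudayoff, including its explicit sample-complexity bound. One comparison of volumes in a cube yields both an additive and a linear bound on the error of the empirical distribution function, and the theorem is the weighted geometric mean of the two. The argument takes about a page. That page includes a proof of Massart's inequality, which the original proof uses as a black box.

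The resulting bound is also stronger. It halves the exponent of the confidence parameter, improves the sample complexity of revenue estimation, and determines how fast the submultiplicative exponent may approach $1$, which was left open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How well does a sample describe the distribution it was drawn from? Let $X_1,\ldots,X_n$ be independent draws from a distribution $\mu$ on $\R$ with Cumulative Distribution Function (CDF) $F$, and let
\[F_n(t)=\tfrac1n\cdot\bigl|\{i : X_i\leq t\}\bigr|\]
be the empirical CDF. By the Glivenko-Cantelli Theorem, $F_n\to F$ uniformly, almost surely. The rate is given by the inequality of \citet*{dkw}, whose sharp form is the following.

\begin{theorem}[\citealp{massart}]\label{t:massart}
For every $n\geq1$ and $\eta>0$, the probability that $\sup_t|F_n(t)-F(t)|>\eta$ is at most $2e^{-2n\eta^2}$.
\end{theorem}

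An additive guarantee says little at points where $F(t)$ is tiny. \citet{alon} showed that the error can be made to shrink with $F(t)$, like any power below the first. Their two main results (Theorems~1.3 and~1.4 in their paper) are combined in the next statement. Throughout, $0^0=1$.

\begin{theorem}[Submultiplicative Glivenko-Cantelli Theorem and Bound, \citealp{alon}]\label{t:source}
Given $\eps,\delta>0$ and $0\leq\alpha<1$, there is $n_0=n_0(\eps,\delta,\alpha)$ such that, for every $\mu$ and every $n>n_0$, the event
\begin{equation}\label{eq:goal}
\forall t:\quad \bigl|F_n(t)-F(t)\bigr|\leq\eps\cdot F(t)^\alpha
\end{equation}
has probability at least $1-\delta$. For $\eps,\delta\leq 1/4$, one can take
\begin{equation}\label{eq:old}
n_0\leq\max\left\{\frac{\ln(6/\delta)}{2\eps^2}\Bigl(\frac{\eps\delta}{3}\Bigr)^{-\frac{4\alpha}{1-\alpha}},\ \
(D+1)\Bigl(10\ln\frac{12(D+4)}{\delta(1-\alpha)}\Bigr)^{\frac{4\alpha}{1-\alpha}}\right\},
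\end{equation}
where $D=\frac{\ln(6/\delta)}{2\eps^2}\bigl(\frac{\eps\delta}{6}\ln\frac{1+\alpha}{2\alpha}\bigr)^{-\frac{4\alpha}{1-\alpha}}$.
\end{theorem}

We prove the following stronger statement from first principles. In particular, we assume neither the Glivenko-Cantelli Theorem nor Theorem~\ref{t:massart}.

\begin{theorem}\label{t:main}
For every $\mu$, every $n\geq1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[\forall t\in\R\ \ \forall\alpha\in[0,1]:\quad
\bigl|F_n(t)-F(t)\bigr|\leq\Bigl(\frac{\ln(3/\delta)}{2n}\Bigr)^{\frac{1-\alpha}{2}}\Bigl(\frac{3}{\delta}\Bigr)^{\alpha}\cdot F(t)^\alpha.\]
\end{theorem}

For $\alpha<1$, the coefficient of $F(t)^\alpha$ is at most $\eps$ exactly when
\begin{equation}\label{eq:new}
n\geq\frac{\ln(3/\delta)}{2\eps^2}\Bigl(\frac{\eps\delta}{3}\Bigr)^{-\frac{2\alpha}{1-\alpha}}.
\end{equation}
For $\eps,\delta\leq1/4$, this threshold is smaller than the first term of the maximum in~\eqref{eq:old}. Hence Theorem~\ref{t:main} implies all of Theorem~\ref{t:source}.

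\paragraph{An application to revenue learning.}
\citeauthor{alon} used their theorem to estimate the revenues of all posted prices at once, when the valuations are unbounded but have a finite moment of some order above $1$. Passing Theorem~\ref{t:main} through their reduction gives a smaller and fully explicit sample size for this task (Corollary~\ref{c:rev}).

\subsection{Related work}

\paragraph{Weighted Glivenko-Cantelli theorems.}
The proof of \citet{alon} divides the values of $F$ into three ranges. It treats the lowest by a union bound, the middle one by Markov's inequality along a doubly exponential grid, and the highest by Theorem~\ref{t:massart}. To reach~\eqref{eq:old}, it then tunes the two cut points and solves an implicit inequality in $n$.

The qualitative part of Theorem~\ref{t:source} also follows from the weighted strong laws of \citet{lai} and \citet{wellner}; see \citet{mason} for finer almost sure bounds with power weights. The standard proof of those laws is the shortest earlier route that we know. It cuts the range once, bounds the weighted error below the cut by a sample average of an integrable envelope, and applies the Glivenko-Cantelli Theorem above the cut. It can be made quantitative by importing Theorem~\ref{t:massart} and tuning the cut point. Some result of that precision is unavoidable: as $\alpha\to0$, the bound~\eqref{eq:old} tends to $1+\ln(6/\delta)/(2\eps^2)$, so it contains the sharp exponent $2n\eps^2$.

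The proof given here has no cut point, grid or envelope, and it imports no convergence theorem.

\paragraph{Additive and linear bounds.}
Both inequalities that we combine are classical. The additive one is Theorem~\ref{t:massart}, and the linear one (Claim~\ref{cl:linear}) is due to \citet{daniels}. Decomposing an event according to a boundary crossing is classical as well; see \citet{sw}.

Massart's proof is long. A much shorter one was found by \citet{reeve}, who also proved the one-sided bound (Claim~\ref{cl:additive}) for all $\eta>0$. His paper is the closest to our method. He applies Doob's inequality to the continuous-time reverse martingale $(1+\lambda)^{-n}(1+\lambda/F(t))^{nF_n(t)}$, and obtains a good $\lambda$ as a saddle point, using concavity, an implicit function theorem and a fixed-point argument. This also gives local refinements that we do not pursue. The weights in Lemma~\ref{lem:volume} come from that martingale, the lemma is in effect optional stopping for it, and our use of convexity parallels his use of concavity. \citet{leboudec} has since given another elementary proof of Theorem~\ref{t:massart}. We have not seen its full text, and claim no priority over it for the additive bound.

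Relative to Reeve's argument, we replace the martingale theory by a comparison of volumes, and the saddle point by an explicit $\lambda$, for which the lemma of \citet{hoeffding} finishes the proof. The same comparison gives the linear bound as $\lambda\to0$, so small values of $F$ need no separate tool.

\subsection{Paper organization}
Section~\ref{sec:rev} derives the bound for revenues. Section~\ref{sec:GC} contains the whole proof of Theorem~\ref{t:main} and can be read on its own. Section~\ref{sec:discus} has concluding comments, and Appendix~\ref{app:threshold} treats exponents that vary with $n$.

\section{Uniform Convergence of Empirical Revenues}
\label{sec:rev}

Let $V\geq0$ be a buyer's valuation. A price $v\geq0$ is accepted with probability $q(v)=\Pr[V\geq v]$, and earns expected revenue $r(v)=v\cdot q(v)$. Given $n$ independent copies of $V$, let $q_n(v)$ be the fraction of them that are at least $v$, and let $r_n(v)=v\cdot q_n(v)$.

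\begin{corollary}\label{c:rev}
Suppose that $\mathbb{E}[V^{1+\theta}]\leq C$, where $\theta,C>0$, and let $\eps,\delta\in(0,1)$. If
\[n\geq\frac{\ln(3/\delta)}{2\eps^2}\Bigl(\frac{3C}{\eps\delta}\Bigr)^{2/\theta},\]
then $\sup_v|r_n(v)-r(v)|\leq\eps$ with probability at least $1-\delta$.
\end{corollary}

In Theorem~2.1 of \citet{alon}, the corresponding exponent of $1/(\eps\delta)$ is $4/\theta$. The reduction below is theirs.

\begin{proof}
Put $\alpha=1/(1+\theta)$, so that $\alpha/(1-\alpha)=1/\theta$. Markov's inequality gives $v\cdot q(v)^\alpha\leq C^\alpha$. By Theorem~\ref{t:main} applied to $-V$, with probability at least $1-\delta$ every $v\geq0$ satisfies
\[\bigl|r_n(v)-r(v)\bigr|=v\cdot\bigl|q_n(v)-q(v)\bigr|
\leq\Bigl(\frac{\ln(3/\delta)}{2n}\Bigr)^{\frac{1-\alpha}{2}}\Bigl(\frac{3C}{\delta}\Bigr)^{\alpha}\leq\eps.\qedhere\]
\end{proof}

\section{Submultiplicative Glivenko-Cantelli}
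\label{sec:GC}

Let $U=(U_1,\ldots,U_n)$ be a uniform point of $[0,1]^n$, and let $G$ be the empirical CDF of its coordinates. We may realize the sample as $X_i=\inf\{x:F(x)\geq U_i\}$. Then $X_i\leq t$ if and only if $U_i\leq F(t)$, so $F_n(t)=G(F(t))$, whether or not $\mu$ has atoms. It is therefore enough to compare $G(u)$ with $u$ for $u\in[0,1]$. We do so using one lemma.

\begin{lemma}\label{lem:volume}
Fix real thresholds $a_1\leq\cdots\leq a_n\leq1$. For $x\in\R^n$, let $K(x)$ be the largest $k\geq1$ such that at least $k$ coordinates of $x$ are strictly below $a_k$, or $0$ if there is no such $k$. Put $p_k=\Pr[K(U)=k]$, and note that $p_k=0$ if $a_k\leq0$. Then for every $\lambda>0$,
\[p_0+\sum_{k:\,a_k>0}p_k\Bigl(1+\frac{\lambda}{a_k}\Bigr)^k\leq(1+\lambda)^n.\]
\end{lemma}

\begin{proof}
If $K(x)=k\geq1$, then the set $S=\{i:x_i<a_k\}$ has exactly $k$ elements, by the maximality of $k$. Moving the coordinates in $S$ anywhere below $a_k$ changes neither $K$ nor $S$, since it does not affect which coordinates are below $a_j$ for $j\geq k$.

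Thus the part of $[0,1]^n$ with given $k\geq1$ and $S$ is a product $[0,a_k)^S\times B_S$. Stretch each nonempty part to $[-\lambda,a_k)^S\times B_S$. This multiplies its volume by $(1+\lambda/a_k)^k$. As $K$ and $S$ are unchanged, the stretched parts are disjoint from each other and from $\{x\in[0,1]^n:K(x)=0\}$. All these sets lie in the cube $[-\lambda,1]^n$, whose volume is $(1+\lambda)^n$.
\end{proof}

We apply the lemma to two straight lines.

\begin{claim}\label{cl:linear}
$\Pr\bigl[\exists u\in[0,1]: G(u)>u/\gamma\bigr]\leq\gamma$ for every $\gamma\in(0,1)$.
\end{claim}

\begin{proof}
Take $a_k=\gamma k/n$. If $G(u)=k/n>u/\gamma$, then $k\geq1$ and $u<a_k$, so $K(U)\geq1$. It thus suffices to bound $1-p_0$. Since $(1+\lambda/a_k)^k\geq1+k\lambda/a_k=1+n\lambda/\gamma$, the lemma gives
\[1+(1-p_0)\cdot n\lambda/\gamma\leq(1+\lambda)^n.\]
Subtract $1$, divide by $n\lambda$, and let $\lambda\to0$.
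\end{proof}

\begin{claim}\label{cl:additive}
$\Pr\bigl[\exists u\in[0,1]: G(u)>u+\eta\bigr]\leq e^{-2n\eta^2}$ for every $\eta>0$.
\end{claim}

\begin{proof}
Take $a_k=k/n-\eta$. As before, the event implies $K(U)\geq1$. For $a_k>0$, write $1+\lambda/a_k=e^h$ with $h>0$. Then $k/n=\eta+\lambda/(e^h-1)$, so
\[\frac{(1+\lambda/a_k)^k}{(1+\lambda)^n}=e^{n g(h)},\quad\text{where}\quad
g(h)=\eta h+\lambda\varphi(h)-\ln(1+\lambda),\quad\varphi(h)=\frac{h}{e^h-1}.\]
By the lemma, $1-p_0\leq e^{-2n\eta^2}$ follows once we find $\lambda>0$ with $g\geq2\eta^2$ on $(0,\infty)$.

On this interval $\varphi$ is convex and $\varphi'<0$.\footnote{Indeed, $\varphi'(h)=e^h(1-h-e^{-h})/(e^h-1)^2<0$, and $\varphi''(h)=e^h\bigl((h-2)e^h+h+2\bigr)/(e^h-1)^3>0$ because $(h-2)e^h+h+2=\sum_{j\geq3}(j-2)h^j/j!$.}
Choose $\lambda=-\eta/\varphi'(4\eta)$. Then $g$ is convex and $g'(4\eta)=0$, so only the value $g(4\eta)$ needs checking. Hoeffding's lemma states that
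$\ln\bigl(1+s(e^y-1)\bigr)\leq sy+y^2/8$ for $s,y\geq0$.\footnote{As a function $\psi$ of $y$, the left side has $\psi(0)=0$, $\psi'(0)=s$ and $\psi''=\psi'(1-\psi')\leq1/4$. This does not require $s\leq1$.}
With $y=4\eta$ and $s=\lambda/(e^y-1)$, it reads $\ln(1+\lambda)\leq\lambda\varphi(4\eta)+2\eta^2$. Hence $g(4\eta)\geq4\eta^2-2\eta^2=2\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\gamma=\delta/3$ and $\eta=\sqrt{\ln(3/\delta)/(2n)}$. Apply Claim~\ref{cl:linear} to $U$, and apply Claim~\ref{cl:additive} both to $U$ and to its reflection $(1-U_i)_i$, which covers the event that $G(u)<u-\eta$ for some $u$. Each of the three bad events has probability at most $\delta/3$. Outside them, every $u\in[0,1]$ satisfies
\[\bigl|G(u)-u\bigr|\leq\eta\qquad\text{and}\qquad\bigl|G(u)-u\bigr|\leq\max\{G(u),u\}\leq3u/\delta.\]
Raise the first inequality to the power $1-\alpha$ and the second to the power $\alpha$, multiply them, and set $u=F(t)$.
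\end{proof}

\begin{remark}
If Theorem~\ref{t:massart} is taken as given, as in \citet{alon}, then Theorem~\ref{t:source} does not even need the lemma. If $G(u)=k/n>4eu/\delta$, then $k\geq1$ and some $k$ of the $U_i$ lie below $\delta k/(4en)$. By a union bound and $\binom nk\leq(en/k)^k$, the probability of this is at most
\[\sum_{k=1}^n\binom nk\Bigl(\frac{\delta k}{4en}\Bigr)^k\leq\sum_{k\geq1}\Bigl(\frac\delta4\Bigr)^k\leq\frac\delta3.\]
The same geometric mean now gives~\eqref{eq:new} with $\eps\delta/(4e)$ in place of $\eps\delta/3$. This still implies~\eqref{eq:old}, since $\eps\delta/(4e)\geq(\eps\delta/3)^2$ for $\eps,\delta\leq1/4$.
\end{remark}

Theorem~\ref{t:main} also allows $\alpha$ to depend on $n$. \citet[Corollary~3.2]{alon} showed that the probability of~\eqref{eq:goal} tends to $1$ when $(1-\alpha)\ln n\geq c_1\ln\ln n$, and that it need not do so when $(1-\alpha)\ln n\leq c_2$, for certain constants $c_1,c_2>0$. They asked what happens in between. The next corollary, proved in Appendix~\ref{app:threshold}, locates the threshold.

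\begin{corollary}\label{c:threshold}
Fix $\eps>0$ and a sequence $\alpha(n)\in[0,1]$, and let $P_n$ be the probability of~\eqref{eq:goal} with $\alpha=\alpha(n)$.
\begin{enumerate}
\item If $(1-\alpha(n))\ln n\to\infty$, then $P_n\to1$ for every $\mu$.
\item Otherwise, $\liminf_n P_n<1$ when $\mu$ is uniform on $[0,1]$.
\end{enumerate}
\end{corollary}

\section{Discussion}
\label{sec:discus}

The exponent $\alpha$ plays no part in the probabilistic argument. It enters only in the last sentence of the proof, which is why a single event serves all exponents. The two factors of the bound also explain its dependence on the confidence parameter: the logarithm comes from the additive bound, and the power of $1/\delta$ comes from the linear one.

\citet[Example~1.5]{alon} show that polynomial dependence on $1/\delta$ cannot be avoided in general. We do not claim that the exponent in~\eqref{eq:new} is optimal. Lemma~\ref{lem:volume} accepts arbitrary nondecreasing thresholds, so one could try to improve the exponent by following the curve $u+\eps u^\alpha$ more closely than two straight lines do.

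\appendix

\section{Proof of Corollary~\ref{c:threshold}}
\label{app:threshold}

\begin{proof}
For the first item, fix $\delta\in(0,1)$. Since $\ln(3/\delta)>1$, the coefficient of $F(t)^{\alpha(n)}$ in Theorem~\ref{t:main} is at most
\[\frac3\delta\cdot\sqrt{\ln(3/\delta)}\cdot\exp\Bigl(-\tfrac12\bigl(1-\alpha(n)\bigr)\ln n\Bigr),\]
which tends to $0$. So $P_n\geq1-\delta$ for all large $n$.

For the second item, there is a constant $c$ such that infinitely many $n$ satisfy $(1-\alpha(n))\ln n\leq c$. All sufficiently large such $n$ have $\alpha(n)\geq1/2$. Choose $b\in(0,1)$ with $b+\eps e^c\sqrt b<1$. For these $n$, the point $t=b/n$ satisfies
\[F(t)+\eps F(t)^{\alpha(n)}=\frac{b+\eps\, b^{\alpha(n)}n^{1-\alpha(n)}}{n}\leq\frac{b+\eps e^c\sqrt b}{n}<\frac1n.\]
A single sample in $[0,b/n]$ therefore violates~\eqref{eq:goal}. Hence $P_n\leq(1-b/n)^n\leq e^{-b}<1$ for infinitely many $n$.
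\end{proof}

\end{document}
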